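# THETA-CERTIFIED ANYTIME-VALID TESTING: THE EXACT MULTIPLIER OF A DEPENDENCY GRAPH, AND HOW LARGE THE BETS MAY BE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A monitor that bets on many dependent streams may multiply the wealths on any independent set of their dependency graph $D$. Recent work shows that this multiplies single-stream log-growth by the independence number $\alpha(D)$. We prove that, for bets below an explicit cap, the best multiplier over all e-processes is *exactly the Lovász number* $\vartheta(D)$, which can be larger by a factor $n^{1-o(1)}$ on $n$ streams. The optimal test is a product of fractional powers of the local wealths, with exponents computed by a semidefinite program. Its guarantee has no error term and assumes nothing about cross-stream dependence under the alternative. Validity comes from a Hölder inequality with constant one that holds up to the boundary of the theta body. The cap $1/(3\vartheta(D))$ suffices on every graph and is optimal up to a logarithm. On vertex-transitive graphs a cap depending only on the degree suffices. On the pentagon the customary cap $1/2$ suffices, and the multiplier is $\sqrt5$ rather than $2$. Finally, at every cap, independent-set products are optimal for all signal profiles if and only if $D$ is perfect.

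## 1 INTRODUCTION

An auditor watching many data streams wants to raise an alarm as soon as the combined evidence permits. Testing by betting supports this: if the auditor's wealth $M_t$ is a non-negative supermartingale under each law in the null $\mathcal P_0$, and $M_0=1$, then Ville's inequality gives

$$\sup_{P\in\mathcal P_0}P(\exists\,t: M_t\ge1/\delta)\le\delta \tag{1}$$

(Ramdas et al., 2023). The speed of detection is then governed by the growth of $\log M_t$.

When some streams are dependent, their wealths cannot simply be multiplied. Anonymous (2027) multiplies along independent sets of a dependency graph $D$. Their main result, Theorem 7, says that the best such product grows at the maximum-weight independent set value of the per-stream rates $g_v$. For equal rates this is $\alpha(D)g$. The result leaves open whether another test can guarantee more, and the optimal set is NP-hard to find.

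For unbounded e-values, products can be limited to the independence number (§3.2). Betting factors, however, lie in a narrow range. We show that on a narrow enough range, every point of Lovász's theta body is a valid vector of exponents, with no correction term.

**Contributions.**

1. **A Hölder inequality on the theta body** (§3). We prove $\mathbb E\prod_v b_v^{x_v}\le\prod_v(\mathbb Eb_v)^{x_v}$ for $x\in\mathrm{TH}(D)$ and graph-dependent factors of limited range (Theorem 1). This gives an anytime-valid test (Theorem 2). No other form of test has a better multiplier, at any cap (Theorem 3).
2. **The exact constant is $\vartheta(D)$** (§4). This is our main result (Theorem 4). It covers unequal signals and includes a converse against every e-process.
3. **The limits of the cap** (§5). The general cap can be improved by at most a logarithmic factor (Theorem 5). At every cap, perfect graphs are exactly those on which independent sets are always optimal (Theorem 6).
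4. **Efficient learning** (§6). Under the general cap, one semidefinite projection per round attains the theta rate without knowledge of the signal (Corollary 7).

## 2 SETUP

Let $D$ be a graph on a set $V$ of $n$ streams, with open and closed neighbourhoods $N(v)$ and $N[v]$. A random vector indexed by $V$ is *$D$-dependent* if its restrictions to any two disjoint sets with no edge between them are independent.

We use the model of Anonymous (2027). Round $t$ reveals $Z_t\in[-1,1]^V$. Under $\mathcal P_0$, conditionally on the past, $Z_t$ is $D$-dependent and each coordinate has mean at most zero. Given a *cap* $\lambda\in(0,1)$ and predictable bets $\lambda_{v,t}\in[0,\lambda]$, set

$$b_{v,t}=1+\lambda_{v,t}Z_{v,t},\qquad W_{v,T}=\prod_{t\le T}b_{v,t}.$$

Each $\log b_{v,t}$ lies in an interval of length $\ell_\lambda=\log\frac{1+\lambda}{1-\lambda}$. For $\lambda\le1/6$ we have $\ell_\lambda\le2.06\lambda$.

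**The multiplier.** An *e-process* is a non-negative adapted process whose expectation is at most one at every stopping time, under every null law. If the $Z_t$ are i.i.d. with law $Q$, write $g_v=\mathbb E_Q\log(1+\lambda Z_v)$. A *profile* is a non-zero vector $w\in[0,\infty)^V$. Let $m_\lambda(D,w)$ be the supremum of the numbers $m$ for which some e-process satisfies

$$\liminf_{T\to\infty}T^{-1}\log M_T\ge m\gamma\qquad Q\text{-almost surely}$$

for all $\gamma>0$ and all $Q$ with $g_v\ge\gamma w_v$ for every $v$. We omit $w$ when it is the all-ones vector. Let $\alpha(D,w)$ be the largest weight of an independent set. The earlier theorem gives $m_\lambda(D,w)\ge\alpha(D,w)$.

**The theta body.** A vector $x$ belongs to $\mathrm{TH}(D)\subseteq[0,1]^V$ if it has a *witness*, meaning a symmetric matrix $X$ with

$$X_{vv}=x_v,\qquad X_{uv}=0\ \text{ for every edge }uv,\qquad C:=X-xx^\top\succeq0. \tag{2}$$

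This set is compact and convex, and it is closed under setting coordinates to zero. The weighted Lovász number is $\vartheta(D,w)=\max_{x\in\mathrm{TH}(D)}w\cdot x$. We use three standard facts (Lovász, 1979; Grötschel et al., 1988, §9.3; Knuth, 1994).

- **(T1)** $\alpha(D,w)\le\vartheta(D,w)$, with equality when $D$ is perfect.
- **(T2)** A positive semidefinite matrix with unit diagonal and zeros on the edges of $D$ has largest eigenvalue at most $\vartheta(D)$.
- **(T3)** For each profile $w$, with $s_v=\sqrt{w_v}$, there is a correlation matrix $\Gamma$ that vanishes on distinct non-adjacent pairs and satisfies $\vartheta(D,w)\,\Gamma\succeq ss^\top$.

## 3 THETA-CERTIFIED AGGREGATION

Fix a non-zero $x\in\mathrm{TH}(D)$ and a witness. After deleting the vertices with $x_v=0$, define

$$\Lambda=\big\|\mathrm{diag}(x)^{-1/2}\,C\,\mathrm{diag}(x)^{-1/2}\big\|_{\rm op},\qquad \kappa=\max_v\Big(1-x_v+\sum_{u\in N(v)}x_u\Big),\qquad K=\max_{u,v}\sqrt{x_u/x_v}.$$

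**Theorem 1 (Hölder's inequality on the theta body).** *Let $b$ be a positive $D$-dependent vector such that each $\log b_v$ lies in an interval of length $\ell>0$. Then*

$$\mathbb E\prod_v b_v^{x_v}\le\prod_v(\mathbb Eb_v)^{x_v} \tag{3}$$

*under either of the following conditions:*

*(i) $\ell\Lambda e^{\ell\kappa}\le2$;*

*(ii) all degrees are at most $\Delta$, where $\Delta\ge2$, and $700\,\ell K(\Delta+1)^4\le1$.*

*Proof sketch.* Replace $b_v$ by $b_v^t$ and differentiate in $t$. Row $v$ of the witness, divided by $x_v$, is an exponent vector that equals one at $v$ and zero on $N(v)$. At that vector, stream $v$ decouples from the others. Comparing it with $x$ for every $v$ produces the quadratic form of $C$, with the favourable sign. On the boundary of the theta body this form can be arbitrarily small, so the remainder must be bounded by a fraction of *the same form*. Under (i) such a bound holds pointwise. Under (ii) it holds in expectation, because a small exponential tilt changes the variance of every linear statistic by at most a constant factor, whatever the size of the graph. Full proofs are in Appendices A.1–A.3. □

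Call $x\in[0,\infty)^V$ *$\lambda$-valid* if $\mathbb E\prod_vb_v^{x_v}\le1$ for every $D$-dependent $b\in[1-\lambda,1+\lambda]^V$ whose coordinates have mean at most one.

**Theorem 2 (Anytime validity).** *A vector $x\in\mathrm{TH}(D)$ is $\lambda$-valid in each of these cases:*

*(a) $\lambda\le1/(3\vartheta(D))$;*

*(b) all degrees are at most $\Delta$, where $\Delta\ge2$, and $\lambda\le1/\big(1500K(\Delta+1)^4\big)$;*

*(c) $D$ is the pentagon, $x_v\equiv1/\sqrt5$, and $\lambda\le1/2$.*

*If $x_1,x_2,\dots$ are predictable $\lambda$-valid vectors, then*

$$M_T=\prod_{t\le T}\prod_v b_{v,t}^{\,x_{v,t}} \tag{4}$$

*is a test supermartingale and satisfies* (1).

Distinct connected components are independent, so these conditions may be checked on each component separately.

### 3.1 WHY FRACTIONAL POWERS SUFFICE

A general e-process may use the data in any way. For the multiplier, this freedom gives nothing beyond (4).

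**Theorem 3 (Completeness).** *For every graph, profile and cap,*

$$m_\lambda(D,w)=\sup\{w\cdot x: x\text{ is }\lambda\text{-valid}\}.$$

### 3.2 WHY THE RANGE MUST BE LIMITED

Pelekis et al. (2015, Example 2.7) construct pentagon-dependent Bernoulli($p$) variables that all equal one with probability $(p^2+p^3)/2$. Letting $p\to0$ shows that positive exponents satisfying (3) for all non-negative factors must sum to at most $2$. The total $\sqrt5$ in Theorem 2(c) is therefore out of reach of any argument that ignores the range of the factors.

## 4 THE EXACT MULTIPLIER IS $\vartheta(D)$

**Theorem 4 (Exact multiplier).** *For every graph, profile and cap, $m_\lambda(D,w)\le\vartheta(D,w)$. This remains true if the alternative must be $D$-dependent and the e-process may be tailored to it.*

*If a maximiser $x$ of $w\cdot x$ over $\mathrm{TH}(D)$ satisfies (a), (b) or (c) of Theorem 2, then*

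$$m_\lambda(D,w)=\vartheta(D,w),$$

*and $M_T=\prod_vW_{v,T}^{x_v}$, with all bets equal to $\lambda$, attains this value. In particular:*

1. *$m_\lambda(D,w)=\vartheta(D,w)$ for every graph and profile when $\lambda\le1/(3\vartheta(D))$.*
2. *$m_\lambda(D)=\vartheta(D)$ for every vertex-transitive graph of degree $\Delta\ge2$, of any size, when $\lambda\le1/(1500(\Delta+1)^4)$.*
3. *$m_\lambda(C_5)=\sqrt5$ for every $\lambda\le1/2$.*

Under (a), for every i.i.d. alternative, the best fixed exponents grow at exactly $\vartheta(D,g)$. The best independent-set product of the same factors grows at $\alpha(D,g)$. Log-increments are at most $\lambda\vartheta(D)\le1/3$. So when $\vartheta(D,g)>0$, Wald's identity bounds the expected rejection time by $(\log(1/\delta)+1/3)/\vartheta(D,g)$.

Table 1 gives examples. The graphs of Feige (1997) show that the ratio $\vartheta(D)/\alpha(D)$ can reach $n^{1-o(1)}$.

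Table 1: Earlier and exact multipliers. Values of $\vartheta$ are from Lovász (1979) and Juhász (1982).

| Graph | $\alpha(D)$ | exact multiplier | sufficient cap |
|---|---|---|---|
| pentagon | $2$ | $\sqrt5$ | $1/2$ |
| complement of $C_k$, odd $k\ge5$ | $2$ | $1+1/\cos(\pi/k)$ | $1/7$ |
| $C_k$, odd $k\ge5$ | $(k-1)/2$ | $\frac{k\cos(\pi/k)}{1+\cos(\pi/k)}$ | $\max\{\frac2{3k},\,8\cdot10^{-6}\}$ |
| $G(n,1/2)$, with high probability | $(2+o(1))\log_2n$ | $\vartheta(D)=\Theta(\sqrt n)$ | $\Theta(n^{-1/2})$ |

**What is being compared.** Both constructions receive the same local bets. If the signal calls for bets above our cap, an independent-set product with larger bets may be faster. Averaging the two wealths keeps the better one at a cost of $\log2$. Optimality is in the minimax sense: particular joint alternatives may permit faster growth.

## 5 WHAT LARGE BETS COST

The theta rate does not extend to all caps.

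**Theorem 5 (The cap is nearly sharp).** *Let $q\ge4$ be a power of two and put $\theta=1+(q-1)/\sqrt q$. There is a graph $D$ on $q(q-1)$ vertices with $\alpha(D)\le3$ and $\vartheta(D)\ge\theta$ such that*

$$m_\lambda(D)\ge\theta\quad\text{for }\lambda\le\frac{\log\theta}{5\theta},\qquad\qquad m_\lambda(D)<\frac{8\log\theta}{\lambda}\quad\text{for all }\lambda\in(0,1).$$

*In particular, $m_\lambda(D)<\vartheta(D)$ once $\lambda\ge8\log\vartheta(D)/\vartheta(D)$.*

The lower bound comes from condition (i), applied to uniform exponents of total $\theta$. On this family, that condition therefore finds the largest cap at which those exponents are valid to within a factor of $40$. The degrees are below $\theta^4$ and $K=1$, so the cap in (b) must also decay polynomially in $\Delta$.

Some improvement over independent sets survives however large the bets are.

**Theorem 6 (When independent sets are optimal).** *Fix any $\lambda\in(0,1)$. Then $m_\lambda(D,w)=\alpha(D,w)$ for every profile $w$ if and only if $D$ is perfect.*

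## 6 COMPUTATION AND LEARNING

The independence number is hard even to approximate (Håstad, 1999). Linear optimisation over (2) is a semidefinite program and can be solved to any prescribed accuracy in polynomial time (Grötschel et al., 1988). Moreover, the log-wealth in (4) is linear in the exponents, so they can be learned by online gradient ascent (Zinkevich, 2003).

**Corollary 7 (Unknown signals).** *Let $\lambda\le1/(3\vartheta(D))$ and allow arbitrary predictable bets in $[0,\lambda]$. Start at any $x_1\in\mathrm{TH}(D)$. Let $x_{t+1}$ be the Euclidean projection of $x_t+(\log b_{v,t})_v/(\ell_\lambda\sqrt t)$ onto $\mathrm{TH}(D)$. Then* (4) *is a test supermartingale, and on every path*

$$\log M_T\ \ge\ \max_{x\in\mathrm{TH}(D)}\sum_vx_v\log W_{v,T}\ -\ \tfrac32\,n\,\ell_\lambda\sqrt T .$$

The maximum is at least the log-wealth of the best independent set in hindsight, although the algorithm never has to find that set.

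## 7 RELATED WORK

The closest work is Anonymous (2027), from which we take the model and the question. Wang (2025) shows that weighted averages are the admissible mergers of arbitrarily dependent e-values. Bharti et al. (2026) analyse products, averages and their mixture for multi-stream auditing, using bets of size at most $1/2$. A recent preprint (arXiv:2612.14533) optimises multivariate bets using the covariance of the alternative. Our guarantee depends only on marginal growth rates. The duality between growth and relative entropy behind Theorem 3 is standard (Grünwald et al., 2024; Ram & Ramdas, 2026).

For dependency graphs, Pelekis et al. (2015) prove (3) with exponents $1/\chi_f(D)$, following the covering method of Janson (2004). Larger exponents were known under stronger models. Finner (1992) treats functions of independent sources. Chen et al. (2015) treat functions of jointly Gaussian coordinates, and their inequality yields (3) on the theta body in that case. The relation between $\vartheta$ and covariance matrices with prescribed zeros is classical (Lovász, 1979; Luz & Schrijver, 2005), and it gives the second-order expansion of (3). Theorem 1 establishes the full inequality with no latent-variable or Gaussian assumption.

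Several proof ideas have precedents. Removing a neighbourhood to decouple one variable is the basic step of Stein's method for dependency graphs (Baldi & Rinott, 1989). Monotonicity along an interpolation is a familiar route to Brascamp–Lieb inequalities (Carlen et al., 2006). The parameter $\Lambda$ is the analogue for a witness of spectral independence (Anari et al., 2020). Step 2 of Appendix A.2 is the usual zero-freeness induction for polymer models (see Scott & Sokal, 2005). Theorem 5 uses the polarity graph of Erdős & Rényi (1962), with a linear construction of a kind used in index coding (Blasiak et al., 2013).

## 8 DISCUSSION AND LIMITATIONS

We do not evaluate the multiplier of an imperfect graph above the stated caps. The constant in (b) is very small, and its purpose is to show that exactness need not deteriorate with $n$.

We also do not know whether $K$ can be removed from (b). For an arbitrary graph with degrees at most $\Delta$, one can set to zero all exponents below $\tau=(1500\lambda(\Delta+1)^4)^2$. The resulting vector is $\lambda$-valid by (b), and the loss is at most $\tau\sum_vw_v\le\tau(\Delta+1)\vartheta(D,w)$. This bound is uniform in $n$ but is no longer exact.

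Finally, validity requires a correct graph, and we report no experiments.

## A PROOFS

### A.1 PROOF OF THEOREM 1(i)

We may assume that every $x_v$ is positive. Put $L_v=\log b_v$ and

$$\Phi(h)=\log\mathbb Ee^{h\cdot L},\qquad \mu_v(t)=\frac{d}{dt}\log\mathbb Ee^{tL_v}=\frac{\mathbb E[L_ve^{tL_v}]}{\mathbb Ee^{tL_v}}.$$

Inequality (3) follows by integration once we show

$$\sum_vx_v\,\partial_v\Phi(tx)\le\sum_vx_v\,\mu_v(t)\qquad(0<t\le1). \tag{5}$$

Fix $t$, and let $y_v=t(L_v-\mu_v(t))$ and $S=x\cdot y$. Each $y_v$ lies in an interval of length at most $\ell$ that contains zero, and $\mathbb E[y_ve^{y_v}]=0$. Since $e^S$ is a constant multiple of $e^{tx\cdot L}$, (5) is equivalent to $\mathbb E[Se^S]\le0$.

**A decoupling identity.** Define

$$r_v=\frac{(Cy)_v}{x_v},\qquad \rho_v=(1-x_v)y_v-\sum_{u\in N(v)}x_uy_u .$$

By (2), $\rho_v$ is the part of the linear form $r_v$ indexed by $N[v]$. Hence $r_v-\rho_v$ depends only on coordinates outside $N[v]$. So does $S+\rho_v-y_v=\sum_{u\notin N[v]}x_uy_u$. These coordinates are jointly independent of $y_v$.

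For any continuous function $H_v$, put $F_v=e^{\rho_v}H_v(r_v-\rho_v)$. Then

$$\mathbb E[y_ve^SF_v]=\mathbb E[y_ve^{y_v}]\cdot\mathbb E\big[e^{S+\rho_v-y_v}H_v(r_v-\rho_v)\big]=0.$$

Multiply by $x_v$, sum over $v$, and use $\sum_vx_vy_vr_v=y^\top Cy$. This gives

$$\mathbb E[Se^S]=-\,\mathbb E\Big[e^S\Big(y^\top Cy+\sum_vx_vy_v(F_v-1-r_v)\Big)\Big]. \tag{6}$$

By the definition of $\Lambda$ and positive semidefiniteness of $C$,

$$\sum_vx_vr_v^2=y^\top C\,\mathrm{diag}(x)^{-1}Cy\le\Lambda\,y^\top Cy. \tag{7}$$

**Choice of $H_v$.** The variable $\rho_v$ lies in a deterministic interval $[\beta_v,\beta_v+\ell\kappa]$. Let $H_v(z)=e^z$ for $z\le-\beta_v$, and continue $H_v$ along its tangent line beyond that point.

For fixed $\rho$ in this interval, the function $r\mapsto e^\rho H_v(r-\rho)$ is continuously differentiable. It equals $e^r$ up to the point $\rho-\beta_v\in[0,\ell\kappa]$ and is affine afterwards. Its value and slope at zero are both one, and its second derivative lies in $[0,e^{\ell\kappa}]$ almost everywhere. Therefore

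$$0\le F_v-1-r_v\le\tfrac12e^{\ell\kappa}r_v^2 .$$

Since $y_v\ge-\ell$, (7) shows that the inner bracket in (6) is at least $(1-\frac12\ell\Lambda e^{\ell\kappa})\,y^\top Cy\ge0$. This proves (5). □

### A.2 STABILITY OF VARIANCES UNDER TILTING

Write $\mathrm{Var}_h$ for variance under the law with density $e^{h\cdot L-\Phi(h)}$.

**Lemma 8.** *Assume condition (ii). For $a\in\mathbb R^V$, let $G(h)=\mathrm{Var}_h(a\cdot L)$. Then*

$$K\sum_v\ \sup_{\|h\|_\infty\le K}|\partial_vG(h)|\le\tfrac12G(0).$$

*In particular, $G(h)\ge G(0)/2$ whenever $\|h\|_\infty\le K$.*

*Proof.* Shift each coordinate so that $|L_v|\le\ell/2$, and let $R=a\cdot(L-\mathbb EL)$. We twice use a standard count. In a graph with degrees at most $d$, a given vertex lies in at most $(ed)^{j-1}$ connected sets of size $j$ (Borgs et al., 2013).

**Step 1: a packing bound.** Call sets $A_1,\dots,A_k$ *separated* if their pairwise distances in $D$ are at least four. For such sets, with union $A$, we claim

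$$\mathrm{Var}(R\mid L_A)-\mathrm{Var}R=\sum_i\big(\mathrm{Var}(R\mid L_{A_i})-\mathrm{Var}R\big), \tag{8}$$

$$G(h1_A)-G(0)=\sum_i\big(G(h1_{A_i})-G(0)\big). \tag{9}$$

Here $h1_A$ agrees with $h$ on $A$ and vanishes elsewhere. By bilinearity, it suffices to check both identities for the covariance of a pair $L_u,L_{u'}$. Each vertex is within distance one of at most one $A_i$, so there are two cases.

- Suppose $u$ and $u'$ are within distance one of different sets $A_i$ and $A_j$. Then $A_i\cup\{u\}$, $A_j\cup\{u'\}$ and the remaining sets are disjoint with no edges between them. They index mutually independent blocks, and every covariance in the two identities is zero.
- Otherwise, for some $i$, the block $A_i\cup\{u,u'\}$ is independent of the union of the other sets. Conditioning on those sets, or tilting them, has no effect. Both sides reduce to the term for $A_i$.

For any set $A$, define

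$$d(A)=\mathrm{Var}R-\operatorname{ess\,inf}\mathrm{Var}(R\mid L_A)\ge0.$$

The summands in (8) are independent, and their sum is at least $-\mathrm{Var}R$ almost surely. Taking essential infima gives

$$\sum_id(A_i)\le\mathrm{Var}R\qquad\text{for separated }A_1,\dots,A_k. \tag{10}$$

Call a set *linked* if it is connected in the graph that joins vertices at distance at most three. Balls of radius three have at most $B=(\Delta+1)^3$ vertices. So a linked $j$-set is within distance three of at most $jB(eB)^{j-1}$ linked $j$-sets, including itself. Greedy colouring splits the linked $j$-sets into at most that many separated families. By (10),

$$\sum_{A\text{ linked},\ |A|=j}d(A)\le jB(eB)^{j-1}G(0). \tag{11}$$

**Step 2: complex tilts.** Put $\varrho=1/(6\ell(\Delta+1))$ and let $h$ be complex with $\|h\|_\infty\le\varrho$. Then $f_v=e^{h_vL_v}-1$ satisfies $|f_v|\le\eta:=1/(11(\Delta+1))$. For $U\subseteq V$, write $\mathcal Z_U=\mathbb E\prod_{u\in U}(1+f_u)$. We show by induction on $|U|$ that

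$$|\mathcal Z_U|\ge\frac{\Delta}{\Delta+1}\,|\mathcal Z_{U\setminus\{v\}}|\qquad(v\in U). \tag{12}$$

Expand the product, and group the terms containing $f_v$ by the connected component $J$ of $v$ in their index set. By $D$-dependence,

$$\mathcal Z_U=\mathcal Z_{U\setminus\{v\}}+\sum_{\substack{v\in J\subseteq U\\ J\text{ connected}}}\mathbb E\Big[\prod_{u\in J}f_u\Big]\,\mathcal Z_{U\setminus N[J]} .$$

Since $|N[J]|-1\le\Delta|J|$, the induction hypothesis gives $|\mathcal Z_{U\setminus N[J]}|\le e^{|J|}|\mathcal Z_{U\setminus\{v\}}|$. The sum therefore has modulus at most $|\mathcal Z_{U\setminus\{v\}}|$ times

$$\sum_{j\ge1}(e\Delta)^{j-1}(e\eta)^j\le\frac{e\eta}{1-e^2/11}\le\frac1{\Delta+1}.$$

This proves (12).

Thus $\phi_h=e^{h\cdot L}/\mathbb Ee^{h\cdot L}$ is well defined, and $G(h)=\mathbb E[\phi_hR^2]-(\mathbb E[\phi_hR])^2$ is holomorphic near the closed polydisc of radius $\varrho$. If $h$ is supported on $A$, then, because $\Delta\ge2$,

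$$|\phi_h|\le\big((1+\eta)(1+1/\Delta)\big)^{|A|}\le1.55^{|A|}.$$

**Step 3: tilts supported on one set.** The variable $\nu=\mathbb E[R^2\mid L_A]-\mathbb ER^2$ has mean zero and is at least $-d(A)$. Hence $\mathbb E|\nu|\le2d(A)$. Also,

$$\mathbb E\big[\mathbb E[R\mid L_A]^2\big]=\mathrm{Var}R-\mathbb E\,\mathrm{Var}(R\mid L_A)\le d(A).$$

For $h$ supported on $A$ and in the polydisc, $\phi_h$ is a function of $L_A$ with mean one. Consequently,

$$|G(h)-G(0)|\le|\mathbb E[\phi_h\nu]|+\big|\mathbb E\big[\phi_h\,\mathbb E[R\mid L_A]\big]\big|^2\le3\cdot2.5^{|A|}\,d(A). \tag{13}$$

**Step 4: summation.** For non-empty $A$, let

$$G_A(h)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\big(G(h1_{A'})-G(0)\big).$$

Möbius inversion gives $G-G(0)=\sum_AG_A$. The function $G_A$ depends only on the coordinates in $A$ and vanishes when any of them is zero. By (9), it vanishes identically unless $A$ is linked. By (13), $|G_A|\le3\cdot5^{|A|}d(A)$ on the polydisc.

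Let $\|h\|_\infty\le K$ and $v\in A$, and note that $K\le\varrho/2$. Apply Schwarz's lemma in each variable of $A\setminus\{v\}$, and Cauchy's estimate with radius $\varrho/2$ in $h_v$. This gives

$$K|\partial_vG_A(h)|\le6\,(5K/\varrho)^{|A|}\,d(A).$$

Put $\zeta=5eBK/\varrho=30e\,\ell K(\Delta+1)^4$, which is at most $1/8$ by (ii). Summing over $v\in A$ and over linked $A$ with (11),

$$K\sum_v\sup_{\|h\|_\infty\le K}|\partial_vG(h)|\le\frac6e\sum_{j\ge1}j^2\zeta^j\,G(0)=\frac6e\cdot\frac{\zeta(1+\zeta)}{(1-\zeta)^3}\,G(0)\le\frac12G(0).$$

The last assertion of the lemma follows from the mean value theorem. □

### A.3 PROOF OF THEOREM 1(ii)

We again prove (5). Let $C_v$ and $X_v$ denote row $v$ of $C$ and $X$, and set

$$\psi_v(s)=\partial_v\Phi(tx+sC_v/x_v),\qquad 0\le s\le t.$$

At $s=t$ the argument is $tX_v/x_v$, which equals $t$ at $v$ and zero on $N(v)$. Independence gives $\psi_v(t)=\mu_v(t)$. Since $X\succeq0$, we have $|X_{vu}|/x_v\le\sqrt{x_u/x_v}\le K$. The whole segment therefore lies in $[-K,K]^V$.

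Let $a\sim N(0,C)$ be an auxiliary Gaussian vector. Write $G^a(h)=a^\top\nabla^2\Phi(h)\,a=\mathrm{Var}_h(a\cdot L)$ and $\sigma^2=\mathbb E_aG^a(0)$.

**First derivatives.** By Lemma 8,

$$\sum_vx_v\psi_v'(0)=\sum_{u,v}C_{uv}\,\partial_u\partial_v\Phi(tx)=\mathbb E_aG^a(tx)\ge\sigma^2/2. \tag{14}$$

**Second derivatives.** Every real quadratic form $\mathcal T$ satisfies

$$|\mathcal T(C_v)|/x_v\le2\,\mathbb E_a|\mathcal T(a)|. \tag{15}$$

To see this, note that $C_v=0$ if $C_{vv}=0$. Otherwise write $a=\xi C_v/\sqrt{C_{vv}}+a'$, with $\xi$ standard normal and independent of the centred vector $a'$. Then

$$\mathbb E[\mathcal T(a)\mid\xi]=\xi^2\,\mathcal T(C_v)/C_{vv}+\mathbb E\,\mathcal T(a').$$

The median $c_0$ of $\xi^2$ is below $1/2$, so

$$\min_c\mathbb E|\xi^2-c|=1-2\,\mathbb E[\xi^2;\,\xi^2<c_0]\ge1-c_0\ge1/2.$$

Jensen's inequality and $C_{vv}\le x_v$ now give (15).

Apply (15) to $\mathcal T(a)=\partial_vG^a(h)$ at $h=tx+sC_v/x_v$. For this form, $x_v\psi_v''(s)=\mathcal T(C_v)/x_v$. Lemma 8 and $K\ge1$ yield

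$$\sum_vx_v|\psi_v''(s)|\le2\,\mathbb E_a\sum_v\sup_{\|h\|_\infty\le K}|\partial_vG^a(h)|\le\sigma^2. \tag{16}$$

Taylor's formula with (14) and (16) gives

$$\sum_vx_v\big(\psi_v(t)-\psi_v(0)\big)\ge\tfrac12(t-t^2)\sigma^2\ge0,$$

which is (5). □

### A.4 PROOF OF THEOREM 2

**(a)** If $D$ is complete, then $\sum_vx_v\le1$ and the usual Hölder inequality applies. Otherwise $\vartheta(D)\ge2$, so $\lambda\le1/6$. Since $C\preceq X$, (T2) gives $\Lambda\le\vartheta(D)$. Also $\kappa\le1+\sum_vx_v\le\frac32\vartheta(D)$. Hence $\ell_\lambda\Lambda e^{\ell_\lambda\kappa}\le0.69\,e^{1.04}<2$, and Theorem 1(i) applies.

**(b)** This follows from Theorem 1(ii), because $700\cdot2.06<1500$.

**(c)** Index the pentagon by $\mathbb Z_5$. Put $p=1/\sqrt5$ and $\varphi=(\sqrt5-1)/2$. Take $X_{vv}=p$, $X_{v,v\pm1}=0$ and $X_{v,v\pm2}=p\varphi$. The matrix $C/p$ is circulant with first row

$$(1-p,\ -p,\ \varphi-p,\ \varphi-p,\ -p).$$

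Its eigenvalues are $0$, three times, and $(5-\sqrt5)/2$, twice. So $X$ is a witness and $\Lambda<1.39$.

On $[1/2,3/2]$ we have $b\log b\le0.131\,b+0.824(b-1)$, by convexity and a check of the two endpoints. Since $\mathbb Eb_v\le1$ and $\mu_v$ is non-decreasing, $\mu_v(t)\le\mu_v(1)\le0.131$. In the notation of A.1, it follows that $-0.83\le y_v\le\log3$.

Use (6) with $H_v=\exp$, so that $F_v=e^{r_v}$. Remainder terms with $y_v\ge0$ are non-negative. If $y_v<0$, the displayed row gives

$$r_v\le2p\cdot0.83+2(\varphi-p)\log3<1.2 .$$

The function $(e^r-1-r)/r^2=\int_0^1(1-s)e^{sr}\,ds$ is increasing and is below $0.8$ at $r=1.2$. By (7), the inner bracket in (6) is at least $(1-0.83\cdot0.8\cdot1.39)\,y^\top Cy\ge0$. This proves (5), and hence validity.

Finally, condition on the past. The exponents and bets are then fixed, and $(b_{v,t})_v$ is $D$-dependent with means at most one. So $M_t/M_{t-1}$ has conditional mean at most one, and Ville's inequality gives (1). □

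### A.5 PROOF OF THEOREM 3

We first record a standard bound. Suppose $\mathrm{KL}(Q\|P)<\infty$, and let $M$ be a non-negative adapted process with $\mathbb E_{P^{\otimes T}}M_T\le1$ for all $T$. Then

$$\limsup_TT^{-1}\log M_T\le\mathrm{KL}(Q\|P)\qquad Q\text{-almost surely}. \tag{17}$$

Indeed, $M_T\big/\prod_{t\le T}\frac{dQ}{dP}(Z_t)$ has $Q$-mean at most one. By Markov's inequality and the Borel–Cantelli lemma it is eventually at most $T^2$, and the strong law gives (17).

If $x$ is $\lambda$-valid, then (4) with constant exponents $x$ and bets $\lambda$ grows at rate $x\cdot g\ge\gamma\,w\cdot x$. This proves one inequality.

For the other, let $m$ exceed the supremum in the theorem. Consider the simplex $\mathcal S$ of vectors $x\ge0$ that vanish off the support of $w$ and satisfy $w\cdot x=m$. Write $b^x=\prod_v(1+\lambda Z_v)^{x_v}$. Each $x\in\mathcal S$ has a one-round null law $P$ with $\mathbb E_Pb^x>1$, and we may take $Z_v=0$ off the support of $w$.

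By continuity and compactness, finitely many such laws suffice for all of $\mathcal S$. Since $\mathbb E_Pb^x$ is convex in $x$, the minimax theorem gives a mixture $\bar P$ of them with

$$z:=\min_{x\in\mathcal S}\mathbb E_{\bar P}\,b^x>1.$$

Let $x^*$ be a minimiser and put $dQ=b^{x^*}d\bar P/z$. The gradient of $\log\mathbb E_{\bar P}b^x$ at $x^*$ is the vector $g$ of growth rates under $Q$. Set $\gamma=g\cdot x^*/m$. First-order optimality against the vertices of $\mathcal S$ gives $g_v\ge\gamma w_v$ on the support of $w$. Off the support, both sides are zero. Moreover,

$$0\le\mathrm{KL}(Q\|\bar P)=m\gamma-\log z<m\gamma,$$

so $\gamma>0$.

The law $\bar P^{\otimes T}$ is a mixture of products of one-round null laws, and each such product is a null law. Therefore (17) applies to every e-process, and none grows at rate $m\gamma$ under $Q$. □

### A.6 PROOF OF THEOREM 4

**Upper bound.** Take $\Gamma$ and $s$ from (T3). For $\varepsilon>0$, let $Z_v$ be $\varepsilon s_vY_v/\lambda$ clipped to $[-1,1]$. Let $P$ and $Q$ be the laws of $Z$ when $Y\sim N(0,\Gamma)$ and $Y\sim N(\varepsilon s,\Gamma)$, respectively.

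Uncorrelated Gaussian blocks are independent, so both laws are $D$-dependent. By symmetry, $P$ is a null law. By (T3), $s$ lies in the range of $\Gamma$ and $s^\top\Gamma^+s\le\vartheta(D,w)$, where $\Gamma^+$ is the pseudoinverse. The data-processing inequality gives

$$\mathrm{KL}(Q\|P)\le\tfrac12\varepsilon^2\,\vartheta(D,w).$$

A second-order expansion of the logarithm gives $g_v=\frac12\varepsilon^2w_v+O(\varepsilon^3)$, and $g_v=0$ when $w_v=0$. We may therefore take $\gamma=(1-o(1))\varepsilon^2/2$. By (17), every e-process grows at rate at most $(1+o(1))\,\vartheta(D,w)\,\gamma$ under $Q$. Let $\varepsilon\to0$.

**Attainment.** By Theorem 2, $\prod_vW_{v,T}^{x_v}$ is a test supermartingale. Under any $Q$ with $g\ge\gamma w$, the strong law shows that it grows at rate $x\cdot g\ge\gamma\,\vartheta(D,w)$.

Statement 1 is case (a). For statement 2, averaging a maximiser over the automorphism group gives a uniform maximiser. It has $K=1$, so (b) applies. Statement 3 follows from (c) and $\vartheta(C_5)=\sqrt5$. □

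### A.7 PROOF OF THEOREM 5

For $p=(p_1,p_2)\in\mathbb F_q^2$, let $\Pi_p$ be the line $\{u:p_2+u_2=p_1u_1\}$. The relation $u\in\Pi_p$ is symmetric. In characteristic two, $p\in\Pi_p$ exactly when $p_1=0$. Let $V=\{p:p_1\ne0\}$, and make distinct $p,u\in V$ adjacent unless $u\in\Pi_p$.

Distinct lines share at most one point. So if two disjoint non-empty vertex sets have no edge between them, one is a singleton $\{p\}$ and the other lies in $\Pi_p$. In particular, $\alpha(D)\le3$.

**A witness.** Let $\tilde A$ be the incidence matrix of the relation on all of $\mathbb F_q^2$, and let $J$ denote an all-ones matrix. The row sums of $\tilde A$ equal $q$. Also $\tilde A^2=qI+J-E$, where $E\succeq0$ indicates equality of first coordinates. Thus $\tilde A$ has norm at most $\sqrt q$ on vectors that sum to zero.

Its restriction $A$ to $V$ has row sums $q-1$ and obeys the same bound. Take

$$x_v\equiv\frac\theta n,\qquad X=\frac\theta n\Big(I+\frac A{\sqrt q}\Big).$$

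The matrix $\frac n\theta C=I+A/\sqrt q-\frac\theta nJ$ annihilates constants, and its other eigenvalues lie in $[0,2]$. Hence $x\in\mathrm{TH}(D)$, $\vartheta(D)\ge\theta$, $\Lambda\le2$ and $\kappa\le1+\theta$.

Suppose $\lambda\le\log\theta/(5\theta)$. Since $\theta\ge2$,

$$\ell_\lambda\Lambda e^{\ell_\lambda\kappa}\le0.84\,\theta^{-0.37}\log\theta<2.$$

Theorem 1(i) shows that $x$ is $\lambda$-valid, so $m_\lambda(D)\ge\theta$.

**A null law.** Let $f:\mathbb F_q^2\to\mathbb F_q$ be a uniformly random affine function. Fix a map $\chi:\mathbb F_q\to\{-1,1\}$ that takes each value equally often, and set $Z_p=\chi(f(p))$.

Because $p\notin\Pi_p$, the value $f(p)$ is uniform and independent of the restriction of $f$ to $\Pi_p$. So $Z$ is $D$-dependent with mean zero. Counting constant functions gives $P(Z\equiv1)\ge1/(2q^2)$.

Apply (17) to the point mass at $Z\equiv1$. Since $\theta\ge\sqrt q\ge2$ and $\log(1+\lambda)\ge\lambda\log2$,

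$$m_\lambda(D)\le\frac{\log(2q^2)}{\log(1+\lambda)}\le\frac{5\log\theta}{\lambda\log2}<\frac{8\log\theta}{\lambda}.$$

The final assertion follows from $\theta\le\vartheta(D)$. □

### A.8 PROOF OF THEOREM 6

Indicators of independent sets are $\lambda$-valid. If $D$ is perfect, Theorem 4 and (T1) therefore give $m_\lambda(D,w)=\alpha(D,w)$.

Suppose $D$ is imperfect. By the strong perfect graph theorem (Chudnovsky et al., 2006), it has an induced subgraph $H$ on $k\ge5$ vertices that is an odd cycle or the complement of one. Its independence number $s$ is $(k-1)/2$ or $2$, so $\gcd(s,k)=1$.

Label $H$ by $\mathbb Z_k$ so that each arc $I_j=\{j,\dots,j+s-1\}$ is independent. For a cycle, do this by stepping two vertices at a time. For a complement, follow the missing cycle.

Let $b$ be as in the definition of $\lambda$-validity. Dividing each $b_v$ by its mean only increases it. We may thus assume that $\mathbb Eb_v=1$ and that $L_v=\log b_v$ satisfies $|L_v|\le\ell_\lambda$. Below, $c_1,c_2,\dots$ are positive constants depending only on $H$ and $\lambda$, and sums run over $H$.

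Put $U_j=\sum_{v\in I_j}L_v$, and let $\bar U=\frac sk\sum_vL_v$ be their average. Strong convexity of the exponential on a bounded interval gives

$$\frac1k\sum_je^{U_j}\ge e^{\bar U}+c_1\sum_j(U_j-\bar U)^2 .$$

The last quadratic form vanishes only if $L_{j+s}=L_j$ for all $j$. By coprimality, this means that $L$ is constant. The form is therefore at least $c_2\sum_v(L_v-L_{v+1})^2$.

Vertices $v$ and $v+1$ are non-adjacent, so

$$\mathbb E(b_v-b_{v+1})^2=\mathbb E(b_v-1)^2+\mathbb E(b_{v+1}-1)^2 .$$

The logarithm is bi-Lipschitz on the range of the factors. Hence

$$\sum_v\mathbb E(L_v-L_{v+1})^2\ge c_3\sum_v\mathbb EL_v^2\ge c_4\,\mathbb E\bar U^2 .$$

Since $\mathbb Ee^{U_j}=1$, these bounds combine to give $\mathbb Ee^{\bar U}\le1-c_5\,\mathbb E\bar U^2$.

For $\varepsilon\in[0,1]$ and $|u|\le s\ell_\lambda$,

$$e^{(1+\varepsilon)u}-e^u=\int_0^\varepsilon ue^{(1+t)u}\,dt\le\varepsilon(u+c_6u^2).$$

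Jensen's inequality gives $\mathbb E\bar U\le0$. With $\varepsilon=\min\{1,c_5/c_6\}$ we obtain $\mathbb Ee^{(1+\varepsilon)\bar U}\le1$.

So the vector equal to $(1+\varepsilon)s/k$ on $H$ and zero elsewhere is $\lambda$-valid. For the profile $w=1_H$, this gives $m_\lambda(D,w)\ge(1+\varepsilon)s>\alpha(D,w)$. □

### A.9 PROOF OF COROLLARY 7

The exponents are predictable and lie in $\mathrm{TH}(D)$, so Theorem 2(a) gives validity.

Consider online gradient ascent on a convex set of diameter at most $R$, with gradients of norm at most $G$ and step sizes $R/(G\sqrt t)$. Its regret is at most $\frac32RG\sqrt T$ (Hazan, 2016, Theorem 3.1). Apply this to the rewards $x\mapsto\sum_vx_v\log b_{v,t}$, with $R=\sqrt n$ and $G=\ell_\lambda\sqrt n$. □
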